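\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{itheorem}[theorem]{Informal Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ot}{\otimes}
\newcommand{\V}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\MA}{MA}
\DeclareMathOperator{\Sym}{Sym}

\title{Anti-Concentration of Vector-Valued Polynomials\\ and the Limits of Decoupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smoothed analysis of tensor methods depends on showing that a vector of degree-$\ell$ polynomials in $n$ perturbed variables is unlikely to be short. Bhaskara, Chen, Perreault and Vijayaraghavan proved such a bound through a decoupling inequality that loses a factor $2^{\ell-1}$ in the exponent of the probability. They asked for the correct dependence on $\ell$. We show how far their method and their bound can be improved. Let $D=\binom{n+\ell-1}{\ell}$.
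\begin{itemize}
\item \emph{A lower bound for decoupling.} We construct a polynomial map of Gaussian variables on which decoupling loses a factor of at least $\binom{\ell}{\lfloor\ell/2\rfloor}\ge2^{\ell-1}/\sqrt{\ell}$.
\item \emph{An inverse theorem.} For independent variables with bounded densities, all concentration is explained by shrinking the input linearly, once $\theta D$ output directions are discarded. This holds for $\theta\ge2\ell/n$, up to a factor $e^{\beta n}$ in the probability and a factor depending only on $\ell,\theta,\beta$ in the radius. Discarding $\Omega_\ell(n^{\ell-1})$ directions is necessary.
\item \emph{The extremal examples.} When the coefficient matrix has $\delta D$ singular values bounded below, the best small-ball exponent is $n\cdot\min\{1-(1-\delta)^{1/\ell},\,\delta^{1/\ell}/\ell\}\pm O(\ell^2)$. For fixed $\ell,\delta$ and growing $n$, every nearly extremal subspace of tensors is close to one of two explicit examples. These results combine the inverse theorem with a recent tail inequality of Chi, Sun and Wang.
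\end{itemize}
\end{abstract}

\section{Introduction}

Algorithms that learn latent variable models from moments usually have to invert a matrix whose entries are polynomials in the unknown parameters. In smoothed analysis the parameters are perturbed at random, and one has to prove that this matrix is well conditioned except with very small probability \cite{BCMV,ADM,BCPV}. When the columns are independent, this is an anti-concentration problem: the component of one column orthogonal to the others is a vector of polynomials, and it should rarely be short.

Bhaskara, Chen, Perreault and Vijayaraghavan \cite{BCPV} gave a general bound of this kind. Let $g(x)=Mx^{\ot\ell}$, where the rows of $M\in\R^{m\times n^\ell}$ are symmetric tensors, and let $D=\binom{n+\ell-1}{\ell}$. They showed that if $M$ has $\delta D$ singular values that are at least $\eta$, then for all $u,t$, all $\eps\in(0,1)$ and $z\sim N(0,\rho^2/n)^n$,
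\begin{equation}\label{eq:bcpv}
\Pr\Big[\norm{g(u+z)-t}<\Omega_\ell(1)\cdot\eps\eta\,(\rho/n)^\ell\Big]\le\eps^{\Omega_\ell(\delta n)}.
\end{equation}
Their proof compares $g$ with the multilinear map $\widehat g(z_1,\dots,z_\ell)=M(z_1\ot\dots\ot z_\ell)$ evaluated at independent copies of $z$. For $u=0$ and $t=0$, their decoupling inequality reads
\begin{equation}\label{eq:dec}
\Pr\big[\norm{g(z)}\le\eps\big]\le\Pr\big[\norm{\widehat g(z_1,\dots,z_\ell)}\le O_\ell(\eps)\big]^{1/2^{\ell-1}}.
\end{equation}
The exponent in \eqref{eq:bcpv} therefore comes out exponentially small in $\ell$. They showed that it has the right order in $\delta n$, and left its dependence on $\ell$ open.

This leads to two questions. \emph{Is the exponential loss a feature of polynomials, or only of decoupling? And which polynomial maps concentrate the most?}

We show that the loss in \eqref{eq:dec} cannot be reduced by more than a factor $\sqrt\ell$. We then prove an inverse theorem, which shows that obstructions of this kind occupy only an $O(\ell/n)$ fraction of the $D$ available dimensions. Outside of this fraction, the only reason for a polynomial map to be small is that its input lies in a thin ellipsoid. This turns the question of \cite{BCPV} into the fractional version of the Erd\H{o}s matching problem. It also shows that the tight example of \cite{BCPV} is extremal only up to a critical density, which is $16/25$ for quadratic maps.

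\section{Our Results and Techniques}

Throughout, $\ell\ge2$, and $z,z_1,\dots,z_\ell$ are independent samples from $N(0,\rho^2/n)^n$. A random vector $X\in\R^n$ is \emph{$\rho$-smooth} if its coordinates are independent and have densities bounded by $\sqrt n/\rho$. This includes every Gaussian perturbation $u+z$.

The \emph{leading matrix} of a polynomial map $g:\R^n\to\R^m$ of degree at most $\ell$ is the matrix $M$ with symmetric rows for which $Mx^{\ot\ell}$ is the degree-$\ell$ part of $g$. We allow arbitrary lower order terms, so the shift $t$ in \eqref{eq:bcpv} can be absorbed into $g$.

\subsection{A Lower Bound for Decoupling}

\begin{theorem}\label{thm:dec}
Let $b=\binom{\ell}{\lfloor\ell/2\rfloor}$, and let $n$ be sufficiently large in terms of $\ell$. There is a homogeneous polynomial map $g$ of degree $\ell$ on $\R^n$ such that for all $\eps\in(0,1)$,
\[
\Pr\big[\norm{g(z)}\le\eps\big]\ge c\,\eps
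\qquad\text{and}\qquad
\Pr\big[\norm{\widehat g(z_1,\dots,z_\ell)}\le\eps\big]\le C\eps^{b},
\]
where $c,C>0$ do not depend on $\eps$.
\end{theorem}

Letting $\eps\to0$, we see that $2^{\ell-1}$ in \eqref{eq:dec} cannot be replaced by any number smaller than $b\ge2^{\ell-1}/\sqrt\ell$. This remains true if the radius and the probability may be multiplied by constants that depend on $g$. We do not close the remaining gap between $b$ and $2^{\ell-1}$.

\subsection{An Inverse Theorem}

Call a symmetric $n\times n$ matrix $R$ a \emph{contraction} if $0\prec R\preceq I$. The vector $z$ lies in the ellipsoid $\{Ry:\norm y\le\rho\}$ with probability at least $\frac12\det R$, and $Mz^{\ot\ell}$ is small there if $MR^{\ot\ell}$ is small. Allowing $r$ exceptional directions, we define
\[
\V_r(M,\eps)=\max\big\{\det R:\ R\text{ is a contraction, and }MR^{\ot\ell}\text{ has at most $r$ singular values}>\eps\big\}.
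\]
For $\eps>0$ the maximum exists, since small multiples of $I$ are feasible and the constraint on the singular values is closed.

\begin{theorem}\label{thm:inverse}
Let $\theta\in[2\ell/n,1]$, $\beta\in(0,1]$, $\eps>0$ and $c_\ell=(144\,\ell^3\,\ell!)^{-\ell}$. Let $g:\R^n\to\R^m$ have degree at most $\ell$ and leading matrix $M$, and put $\V=\V_{\theta D}(M,\eps)$.
\begin{enumerate}
\item[(a)] For every $\rho$-smooth $X$,
\[
\Pr\Big[\norm{g(X)}<c_\ell(\theta\beta^2)^\ell\cdot\eps\rho^\ell\Big]\le e^{\beta n}\,\V.
\]
\item[(b)] There is an orthogonal projection $P$ on $\R^m$, whose kernel has dimension at most $\theta D$, such that
\[
\Pr\big[\norm{PMz^{\ot\ell}}\le\eps\rho^\ell\big]\ge\V/2,
\qquad
\Pr\big[\norm{PM(z_1\ot\dots\ot z_\ell)}\le\eps\rho^\ell\big]\ge(\V/2)^\ell.
\]
\end{enumerate}
\end{theorem}

The theorem assumes nothing about $M$. Its two parts combine into a decoupling inequality with $\ell$ in place of $2^{\ell-1}$, at the cost of the projection $P$ and a prefactor:
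\[
\Pr\Big[\norm{g(X)}<c_\ell(\theta\beta^2)^\ell\eps\rho^\ell\Big]\le2e^{\beta n}\cdot\Pr\Big[\norm{PM(z_1\ot\dots\ot z_\ell)}\le\eps\rho^\ell\Big]^{1/\ell}.
\]
The smallest allowed $\theta$ discards $O_\ell(n^{\ell-1})$ directions. Proposition~\ref{prop:rank} shows that part (a) needs this many, up to a factor depending on $\ell$.

\subsection{The Extremal Examples}

For a subspace $F\subseteq\R^n$, let $\Sym^\ell(F)$ be the span of $\{x^{\ot\ell}:x\in F\}$. We call it the \emph{clique space} of $F$. The \emph{cover space} of $F$ is the orthogonal complement of $\Sym^\ell(F^\perp)$ in $\Sym^\ell(\R^n)$. The tight example of \cite{BCPV} is a cover space. Define
\[
\kappa_\ell(\delta)=\min\Big\{1-(1-\delta)^{1/\ell},\ \frac{\delta^{1/\ell}}{\ell}\Big\}.
\]
This lies between $\delta/\ell$ and $\frac{e}{e-1}\cdot\delta/\ell$. The first term is the smaller one below a critical density $\delta^*_\ell\in(0,1)$, and the second is the smaller one above it. We have $\delta_2^*=16/25$, and $\delta^*_\ell\to1-1/e$ as $\ell\to\infty$.

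\begin{theorem}\label{thm:sharp}
Let $n\ge2\ell^2$, $\delta\in(0,1]$ and $\theta\in[2\ell^2/n,1]$. There is $c'_\ell>0$, depending only on $\ell$, such that the following hold.
\begin{enumerate}
\item[(a)] Let $g$ have degree at most $\ell$, with leading matrix satisfying $\sigma_{\lceil\delta D\rceil}(M)\ge\eta>0$. For every $\rho$-smooth $X$ and all $\eps\in(0,1)$,
\[
\Pr\Big[\norm{g(X)}<c'_\ell\,\theta^{3\ell}\cdot\eps\eta\rho^\ell\Big]\le\eps^{(\kappa_\ell(\delta)-\theta)n}.
\]
\item[(b)] There is a cover or clique space $W$ of dimension at least $\delta D$ such that for all $\eps\in(0,1)$,
\[
\Pr\big[\norm{\Pi_Wz^{\ot\ell}}\le\eps\rho^\ell\big]\ge\tfrac12\,\eps^{\kappa_\ell(\delta)n+2}.
\]
\end{enumerate}
\end{theorem}

Taking $\theta=2\ell^2/n$ places the best exponent between $\kappa_\ell(\delta)n-2\ell^2$ and $\kappa_\ell(\delta)n+2$, at a radius that is inverse polynomial in $n$. Taking $\theta$ to be a small constant removes the dependence of the radius on $n$. The inverse theorem also classifies the examples.

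\begin{itheorem}
Fix $\ell$ and $\delta\in(0,1)$, and let $n\to\infty$ and $\eps\to0$. A subspace of dimension $(\delta+o(1))D$ that attains the exponent $(\kappa_\ell(\delta)+o(1))n$ is close to a cover space or a clique space.
\end{itheorem}

Theorem~\ref{thm:stable} is the formal statement.

\subsection{Techniques and Comparisons}

\paragraph{Techniques.}
Theorem~\ref{thm:inverse} is modelled on an elementary algebraic fact. Suppose that a space of degree-$\ell$ polynomials vanishes on a manifold $Z$, and fix $x\in Z$. Requiring all derivatives of order less than $\ell$ to vanish at $x$ imposes only $\ell D/n$ linear conditions. The polynomials that satisfy them are homogeneous about $x$, so they vanish on the tangent space of $Z$ at $x$. Thus a curved zero set can be exchanged for a flat one at a small cost in dimension.

We need a version of this fact for sublevel sets, with constants that do not grow with $n$. At each point $x$ we define a norm that measures how fast the spans of the low order derivatives turn. The unit ball of this norm takes the place of the tangent space. The main step is to show that this ball rarely has small volume. We measure turning in the nuclear norm, and bound the integral of the reciprocal volume by the total Monge--Amp\`ere mass of an explicit plurisubharmonic function.

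\paragraph{Earlier small-ball bounds.}
Products of independent vectors are treated in \cite{BCMV,ADM} and by Hu and Paouris \cite{HP}. Bhaskara et al.\ \cite{BEG} obtain anti-concentration from the rank of the Jacobian, with an exponent specified up to constant factors. Kosov and Zhukova \cite{KZ} prove a sharp vector-valued Carbery--Wright inequality for maps whose output has a density. This forces $m\le n$, whereas our results concern $m\gg n^{\ell-1}$. To our knowledge, neither the dependence on $\ell$ in \eqref{eq:bcpv} nor an inverse theorem in this regime was known.

\paragraph{Ideas from other areas.}
For a fixed complex map and $\eps\to0$, the small-ball exponent is governed by the log canonical threshold. This threshold does not increase on passing to an initial ideal \cite{DK}, and for monomial ideals it is the value of a linear program \cite{How}. These facts predict the exponent in Theorem~\ref{thm:sharp}, but they do not say how small $\eps$ has to be. The quantity $\V_0$ is a metric analogue of Derksen's $G$-stable rank \cite{Der}, which bounds the log canonical threshold from above \cite{Jia}. That bound corresponds to the easy part (b) of Theorem~\ref{thm:inverse}.

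The closest method to ours is Gressman's \cite{Gre}. He bounds sublevel sets by examining jets under all linear changes of variables, with constants that depend on the dimension. Our comparison of Monge--Amp\`ere measures along $\R^k$ follows Bedford and Taylor \cite{BT86} and Baran \cite{Bar}. The binomial coefficient in Theorem~\ref{thm:dec} comes from the expansion that is used to compare the Schmidt rank of a polynomial with that of its multilinear form (see \cite{KLP}).

The connection between fractional covers and sums of independent random variables is due to Alon et al.\ \cite{AFH} and to {\L}uczak, Mieczkowska and \v{S}ileikis \cite{LMS}. The inequality conjectured in \cite{LMS} was proved by Chi, Sun and Wang \cite{CSW}. We use it only in Theorems~\ref{thm:sharp}(a) and~\ref{thm:stable}. With Markov's inequality in its place, our proof gives Theorem~\ref{thm:sharp}(a) with $\delta/\ell$ instead of $\kappa_\ell(\delta)$.

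\section{Preliminaries}

We write $\norm\cdot$ for the Euclidean and operator norms, $\norm\cdot_F$ for the Frobenius norm, and $\norm\cdot_*$ for the nuclear norm. Singular values $\sigma_1,\sigma_2,\dots$ are in decreasing order, and $\Pi_W$ is the orthogonal projection onto $W$.

\paragraph{Symmetric tensors.}
An orthonormal basis of $\R^n$ gives an orthogonal basis of $\Sym^\ell(\R^n)$, consisting of symmetrized products indexed by multisets $\{i_1,\dots,i_\ell\}$. We call these \emph{basis tensors}. Suppose the basis diagonalizes a contraction $R$, with eigenvalues $\eps^{w_1},\dots,\eps^{w_n}$. Then $R^{\ot\ell}$ multiplies each basis tensor by $\eps^{w_{i_1}+\dots+w_{i_\ell}}$. We call this exponent the \emph{weight} of the tensor.

\begin{lemma}\label{lem:ell}
For every contraction $R$, $\Pr[\norm{R^{-1}z}\le\rho]\ge\frac12\det R$.
\end{lemma}
\begin{proof}
The density $f$ of $z$ satisfies $f(Ry)\ge f(y)$. The probability equals $\det R\int_{\norm y\le\rho}f(Ry)\,dy$, so it is at least $\det R\cdot\Pr[\norm z\le\rho]$. Finally, the median of $\chi^2_n$ is at most $n$.
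\end{proof}

\paragraph{Polynomials and convex bodies.}
For a nonzero real polynomial $f$ of degree at most $d$ in Gaussian variables, the Carbery--Wright inequality \cite{CW} gives $\Pr[|f|\le s]\le C_f\,s^{1/d}$ for all $s>0$. For a symmetric convex body $K\subset\R^k$ with polar $K^\circ$, Kuperberg's form of the Bourgain--Milman inequality \cite{Kup} gives
\begin{equation}\label{eq:kup}
\vol(K)\vol(K^\circ)\ge\pi^k/k!.
\end{equation}

\paragraph{The Monge--Amp\`ere measure.}
A continuous plurisubharmonic function $U$ on an open subset of $\C^k$ has a positive Borel measure $\MA(U)=(dd^cU)^k$. For smooth $U$, its density is $4^kk!\det(\partial^2U/\partial\zeta_i\partial\bar\zeta_j)$. We use three standard facts \cite{BT76,Kli}.
\begin{enumerate}
\item[(M1)] $\MA(U)$ is determined locally by $U$, and is unchanged when a pluriharmonic function is added. It is weakly continuous under locally uniform convergence.
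\item[(M2)] If $U(\zeta)\le d\log(1+\norm\zeta)+O(1)$ on $\C^k$, then $\MA(U)$ has total mass at most $(2\pi d)^k$.
\item[(M3)] If $U(x+iy)=p(y)$ for a norm $p$ with unit ball $K$, then $\MA(U)$ is $k!\vol(K^\circ)$ times Lebesgue measure on $\R^k$.
\end{enumerate}
For (M3), a smooth convex $p$ gives the density $k!\det\nabla^2p(y)$. One then passes to the limit, using that the real Monge--Amp\`ere measure of a norm is a point mass of size $\vol(K^\circ)$ at the origin.

\paragraph{Sums of independent random variables.}
For $x\in[0,1/\ell]$, let $\phi(x)=\max\{1-(1-x)^\ell,(\ell x)^\ell\}$.

\begin{theorem}[\cite{CSW}, Theorem 1.2]\label{thm:csw}
Let $Y_1,\dots,Y_\ell$ be i.i.d.\ nonnegative random variables with mean at most $x\in[0,1/\ell]$. Then $\Pr[Y_1+\dots+Y_\ell\ge1]\le\phi(x)$. Equality requires that $Y_1$ has mean $x$ and is supported on $\{0,1\}$ or on $\{0,1/\ell\}$.
\end{theorem}

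The function $\kappa_\ell$ is the inverse of $\phi$. The first branch of $\phi$ has slope $\ell(1-x)^{\ell-1}\ge1$. The second has slope $\ell\phi(x)/x\ge1$ wherever it is the larger one. Hence $\kappa_\ell$ is increasing and $1$-Lipschitz.

\section{The Loss in Decoupling}

In this section we prove Theorem~\ref{thm:dec}. All coordinates of our map share a factor of degree $k=\lfloor\ell/2\rfloor$, so one condition is enough to make the map small. After decoupling, this factor splits into $\binom\ell k$ quantities, and all of them have to be small. We begin with a bound on negative moments.

\begin{lemma}\label{lem:neg}
Let $\Gamma_1,\Gamma_2,\dots$ be i.i.d.\ positive semidefinite $b\times b$ matrices whose entries are polynomials in independent Gaussian variables. If $\E\Gamma_1\succ0$, then $\E\det(\Gamma_1+\dots+\Gamma_q)^{-1/2}<\infty$ for all sufficiently large $q$.
\end{lemma}
\begin{proof}
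For each $w\ne0$, some value of $\Gamma_1$ has $w^T\Gamma_1w>0$. We can therefore choose values of $\Gamma_1,\dots,\Gamma_b$ in turn so that the kernel of the partial sum shrinks at each step until it is trivial. Thus $\det(\Gamma_1+\dots+\Gamma_b)$ is a nonzero polynomial, of degree at most some $d\ge1$. The determinant is monotone on positive semidefinite matrices. Splitting the sum into independent groups of $b$ terms and applying Carbery--Wright to each, we get
\[
\Pr[\det(\Gamma_1+\dots+\Gamma_q)\le s]\le(Cs^{1/d})^{\lfloor q/b\rfloor}.
\]
This proves the lemma once $\lfloor q/b\rfloor>d/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
By homogeneity we may assume that all Gaussian coordinates have variance one. Let $q=\lfloor n/3\rfloor$, take three disjoint blocks of variables $u,v,y\in\R^q$, and set
\[
a(u,v)=\sum_{i=1}^qv_iu_i^{k-1},\qquad g(u,v,y)=a(u,v)\cdot\big(y_1^{\ell-k},\dots,y_q^{\ell-k}\big).
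\]
With positive probability, $\norm u\le1$ and $\norm y\le1$. Given such $u$ and $y$, we have $\norm g\le|a|$, and $a$ is a centered Gaussian of variance at most $q$. This proves the first inequality.

Let $u_j,v_j,y_j$ be the blocks of $z_j$. For each $k$-subset $S\subseteq[\ell]$ and each $i\in[q]$, put
\[
\widehat a_S=\frac1k\sum_{i'=1}^q\sum_{j\in S}v_{j,i'}\prod_{j'\in S\setminus\{j\}}u_{j',i'},
\qquad Y_{iS}=\prod_{j\notin S}y_{j,i}.
\]
This defines a vector $\widehat a\in\R^b$ and a matrix $Y\in\R^{q\times b}$. The map $b^{-1}Y\widehat a$ is symmetric and multilinear in $z_1,\dots,z_\ell$, and agrees with $g$ on the diagonal. It therefore equals $\widehat g$.

Condition on all the $u_j$ and $y_j$. Then $\widehat a$ is Gaussian, with a covariance matrix $\Gamma$ that depends only on the $u_j$. Multiplying the maximum of its density by the volume of $\{w:\norm{Yw}\le b\eps\}$, and then averaging, gives
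\[
\Pr[\norm{\widehat g}\le\eps]\le O_\ell(\eps^b)\cdot\E\det(\Gamma)^{-1/2}\cdot\E\det(Y^TY)^{-1/2}.
\]
Both $\Gamma$ and $Y^TY$ are sums of $q$ i.i.d.\ positive semidefinite matrices with polynomial entries. Distinct multilinear monomials are orthonormal, so the summands have means $I/k$ and $I$ respectively. By Lemma~\ref{lem:neg}, both expectations are finite for large $q$.
\end{proof}

\section{Sublevel Sets and Ellipsoids}

We now turn to Theorem~\ref{thm:inverse}. To keep derivatives linearly independent, we append small multiples of the lower degree monomials to $g$. For $\gamma>0$, let
\[
\Phi(x)=\big(g(x),\ (\gamma x^\alpha)_{|\alpha|<\ell}\big)\in\R^{m'}.
\]
The leading matrix of $\Phi$ is $M$ with some zero rows added, and we also denote it by $M$. The theorem will follow quickly from the next proposition.

\begin{proposition}\label{prop:main}
Let $\theta\in[2\ell/n,1]$, $\beta\in(0,1]$ and $\rho>0$. There is a continuous family of contractions $(R_x)_{x\in\R^n}$ with the following properties.
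\begin{enumerate}
\item[(i)] For every $x$, at most $\theta D$ singular values of $MR_x^{\ot\ell}$ exceed $\norm{\Phi(x)}/\big(c_\ell(\theta\beta^2\rho)^\ell\big)$.
\item[(ii)] For every $\rho$-smooth $X$, $\E[1/\det R_X]\le e^{\beta n}$.
\end{enumerate}
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:main}}

Call a matrix $J$ of real polynomials in $k$ variables \emph{regular} if it has full column rank at every point of $\C^k$. At a real point $x$, let $J^+=(J^TJ)^{-1}J^T$, and let $\Pi=JJ^+$ be the projection onto the column space. The rate at which this space turns in the direction $\xi\in\R^k$ is described by
\begin{equation}\label{eq:A}
A_x(\xi)=(I-\Pi)\,(\partial_\xi J)\,J^+.
\end{equation}
The first lemma bounds the total amount of turning. The bound does not depend on the sizes of the matrices.

\begin{lemma}\label{lem:volume}
Let $J_1,\dots,J_L$ be regular matrices in $k$ variables with entries of degree at most $d$. Let $J_j$ have $N_j$ columns, and define $A_{j,x}$ by \eqref{eq:A}. Suppose that for every $x\in\R^k$,
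\[
p_x(\xi)=\sum_j\norm{A_{j,x}(\xi)}_*/N_j
\]
is a norm, with unit ball $K_x$. Then $\int_{\R^k}dx/\vol(K_x)\le(2Ld)^k$.
\end{lemma}

\begin{proof}
First consider one regular matrix $J$ with $N$ columns. For $\zeta\in\C^k$, define
\[
U_J(\zeta)=\frac1N\log\max_{Q_1,Q_2}\big|\det\big((Q_1+iQ_2)^TJ(\zeta)\big)\big|,
\qquad
H_J(\zeta)=\frac1{2N}\log\big|\det\big(J(\zeta)^TJ(\zeta)\big)\big|.
\]
The maximum is over real matrices $Q_1,Q_2$ of the same shape as $J$ for which the block matrix $[Q_1\ Q_2]$ has operator norm at most $1$. It is positive because $J$ is regular. Hence $U_J$ is continuous and plurisubharmonic, and $U_J\le d\log(1+\norm\zeta)+O(1)$. The function $H_J$ is pluriharmonic near $\R^k$ and invariant under conjugation, so $H_J(x+iy)=H_J(x)+O(\norm y^2)$. All error terms in this proof are locally uniform in $x$.

Fix a real point $x$. Let $G=(J(x)^TJ(x))^{-1/2}$ and $E=J(x)G$, so that $E$ has orthonormal columns. Every allowed pair satisfies
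\[
\norm{(Q_1+iQ_2)^TE}_F^2=\norm{[Q_1\ Q_2]^TE}_F^2\le N.
\]
By the AM--GM inequality, $|\det((Q_1+iQ_2)^TE)|\le1$, with equality for $Q_1=E$ and $Q_2=0$. Therefore $U_J=H_J$ on $\R^k$.

Next we move in an imaginary direction $y$. Write $(\partial_yJ)G=EB+A'$, where $B$ is real and $A'=(I-\Pi)(\partial_yJ)G$. Since $A_x(y)=A'E^T$, we have $\norm{A'}_*=\norm{A_x(y)}_*$. Take the polar decomposition $A'=Q|A'|$, where $Q$ is a partial isometry with the same range as $A'$. This range is orthogonal to that of $E$, so the pair $(Q_1,Q_2)=(E,-Q)$ is allowed. For this pair,
\[
(E-iQ)^TJ(x+iy)\,G=I+iB+|A'|+O(\norm y^2).
\]
The real part of the trace of $iB+|A'|$ is $\norm{A'}_*$. Taking the logarithm of the absolute value of the determinant, we obtain
\[
U_J(x+iy)\ge H_J(x)+\norm{A_x(y)}_*/N-O(\norm y^2).
\]
Now put $U=\sum_jU_{J_j}$ and $H=\sum_jH_{J_j}$. We have shown that
\begin{equation}\label{eq:growth}
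U=H\text{ on }\R^k,\qquad U(x+iy)\ge H(x+iy)+p_x(y)-O(\norm y^2).
\end{equation}

We use this growth to bound $\MA(U)$ from below on $\R^k$. Fix $x_0\in\R^k$ and $\lambda\in(0,1)$, and let $v(x+iy)=H(x+iy)+\lambda p_{x_0}(y)$. The norms $p_x$ vary continuously with $x$. By \eqref{eq:growth}, there is a complex neighborhood $\Omega$ of $x_0$ on which $v$ is plurisubharmonic and $v\le U$, with equality at real points. We may also assume that $\vol(K_{x_0}^\circ)\ge\lambda\vol(K_x^\circ)$ for real $x\in\Omega$.

As $\tau\downarrow0$, the functions $U_\tau=\max(U,v+\tau)$ converge uniformly to $U$ on $\Omega$. Each of them equals $v+\tau$ on a neighborhood of $\Omega\cap\R^k$. For every compact $Z\subset\Omega\cap\R^k$, (M1) and (M3) give
\[
\MA(U)(Z)\ge\limsup_{\tau\downarrow0}\MA(U_\tau)(Z)=\lambda^kk!\vol(K_{x_0}^\circ)\vol(Z)\ge\lambda^{k+1}k!\int_Z\vol(K_x^\circ)\,dx.
\]
This inequality between measures holds near every real point, and hence on all of $\R^k$. Letting $\lambda\to1$ and using (M2), we get $k!\int_{\R^k}\vol(K_x^\circ)\,dx\le(2\pi Ld)^k$. The lemma now follows from \eqref{eq:kup}.
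\end{proof}

The second lemma is a standard estimate that lets us pass from a convex body to its covariance matrix. For $\Lambda\subseteq[n]$, let $\R^\Lambda$ be the corresponding coordinate subspace. A subscript $\Lambda$ on a matrix denotes the principal submatrix.

\begin{lemma}\label{lem:section}
Let $\Sigma$ be the covariance matrix of the uniform distribution on a symmetric convex body $K\subset\R^n$. If $|\Lambda|=k\ge1$, then
\[
\sqrt{\det(\Sigma^{-1})_\Lambda}\cdot\vol_k(K\cap\R^\Lambda)\le\binom nk(2\pi e)^{k/2}.
\]
\end{lemma}
\begin{proof}
Let $K'=\Sigma^{-1/2}K$ and $F=\Sigma^{-1/2}\R^\Lambda$. The left side equals $\vol_k(K'\cap F)$. Let $f$ be the density of the projection onto $F$ of a uniform point of $K'$. This distribution has identity covariance, so its entropy is at most $\frac k2\log(2\pi e)$, and $\max f\ge(2\pi e)^{-k/2}$. Since $f$ is even and log-concave, $\max f=f(0)=\vol_{n-k}(K'\cap F^\perp)/\vol(K')$.

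The body $K'$ contains the convex hull of $K'\cap F$ and $K'\cap F^\perp$, whose volume is $\vol_k(K'\cap F)\vol_{n-k}(K'\cap F^\perp)/\binom nk$. Hence $\vol_k(K'\cap F)\le\binom nk/f(0)$.
\end{proof}

We apply these lemmas to the derivatives of $\Phi$. For $0\le j<\ell$, let $J_j$ be the matrix with columns $\partial^\alpha\Phi$ for $|\alpha|\le j$. It has $N_j=\binom{n+j}{j}$ columns. It is regular, because a polynomial of degree less than $\ell$ can have arbitrarily prescribed derivatives of order at most $j$ at any point of $\C^n$.

Let $\Pi_j$ be the projection onto the column space of $J_j(x)$. Define $A_j=A_{j,x}$, $p_x$ and $K_x$ from $J_0,\dots,J_{\ell-1}$ as in Lemma~\ref{lem:volume}. For $\xi\ne0$ the vectors $\Phi$ and $\partial_\xi\Phi$ are linearly independent, so $A_0(\xi)\ne0$. Thus $p_x$ is a norm. Let $\Sigma_x$ be the covariance matrix of the uniform distribution on $K_x$.

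\begin{lemma}\label{lem:jets}
Fix $x$, and let $S=\Sigma_x^{1/2}$ and $\lambda=4\ell\cdot\ell!/(\theta\sqrt n)$. At most $\theta D$ singular values of $MS^{\ot\ell}$ exceed $\lambda^\ell\norm{\Phi(x)}$.
\end{lemma}
\begin{proof}
Put $\Pi_{-1}=0$. For $0\le j\le\ell$, define the linear map $T_j:(\R^n)^{\ot j}\to\R^{m'}$ by
\[
T_j(y_1\ot\dots\ot y_j)=(I-\Pi_{j-1})\,\partial_{Sy_1}\cdots\partial_{Sy_j}\Phi(x).
\]
In particular $T_0=\Phi(x)$ and $T_\ell=\ell!\,(I-\Pi_{\ell-1})MS^{\ot\ell}$.

By \eqref{eq:A}, $A_j(\xi)\partial^\alpha\Phi=(I-\Pi_j)\partial_\xi\partial^\alpha\Phi$ for $|\alpha|\le j$. The right side vanishes when $|\alpha|<j$, so $A_j(\xi)\Pi_{j-1}=0$. It follows that
\begin{equation}\label{eq:rec}
T_{j+1}=B_j\,(I_n\ot T_j),\qquad\text{where }B_j(y\ot w)=A_j(Sy)\,w.
\end{equation}

Let $Y$ be uniform on $S^{-1}K_x$. Then $\E YY^T=I$, so $B_j=\E\big[A_j(SY)\,(Y^T\ot I_{m'})\big]$. Since $SY\in K_x$, we have $\norm{A_j(SY)}_*\le N_j$. Using $N_j\le1+n+\dots+n^j\le2n^j$, we get
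\[
\norm{B_j}_*\le N_j\,\E\norm Y\le2n^{j+1/2}.
\]
Thus $B_j$ is the sum of a matrix of norm at most $\lambda$ and a matrix of rank at most $2n^{j+1/2}/\lambda$.

By induction using \eqref{eq:rec}, $T_j$ is the sum of a matrix of norm at most $\lambda^j\norm{\Phi(x)}$ and a matrix of rank at most $r_j$, where $r_0=0$ and $r_{j+1}=nr_j+2n^{j+1/2}/\lambda$. Solving the recursion gives
\[
r_\ell=\frac{2\ell\,n^{\ell-1/2}}{\lambda}=\frac{\theta n^\ell}{2\,\ell!}\le\frac{\theta D}2.
\]
Finally, $\ell!\,MS^{\ot\ell}-T_\ell$ has rank at most $N_{\ell-1}=\ell D/n\le\theta D/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Set
\[
s=\frac{\beta^2\rho}{36\,\ell^2\sqrt n},\qquad R_x=(I+s^2\Sigma_x^{-1})^{-1/2}.
\]
Each $R_x$ is a contraction, and $\norm{\Sigma_x^{-1/2}R_x}\le1/s$. By Lemma~\ref{lem:jets}, at most $\theta D$ singular values of $MR_x^{\ot\ell}$ exceed $(\lambda/s)^\ell\norm{\Phi(x)}$. Since $\lambda/s=144\,\ell^3\ell!/(\theta\beta^2\rho)$, this is (i).

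For (ii), let $\Lambda\subseteq[n]$ have size $k\ge1$, and condition on the coordinates of $X$ outside $\Lambda$. The matrices $J_j$ remain regular as functions of the other $k$ variables. The norm they define is the restriction of $p_x$ to $\R^\Lambda$, and the conditional density of $X$ is at most $(\sqrt n/\rho)^k$. Lemma~\ref{lem:volume} with $L=d=\ell$ therefore gives
\[
\E\big[1/\vol_k(K_X\cap\R^\Lambda)\big]\le(2\ell^2\sqrt n/\rho)^k.
\]
By Lemma~\ref{lem:section} and the inequality $2\sqrt{2\pi e}\le9$,
\[
s^k\,\E\sqrt{\det(\Sigma_X^{-1})_\Lambda}\le\binom nk\Big(\frac{9\ell^2s\sqrt n}{\rho}\Big)^k=\binom nk\Big(\frac\beta2\Big)^{2k}.
\]
Expand $\det(I+s^2\Sigma_X^{-1})=\sum_\Lambda s^{2|\Lambda|}\det(\Sigma_X^{-1})_\Lambda$, where the empty set contributes $1$. The square root is subadditive, so
\[
\E\frac1{\det R_X}\le\sum_{k=0}^n\binom nk^2\Big(\frac\beta2\Big)^{2k}\le\Big(1+\frac\beta2\Big)^{2n}\le e^{\beta n}.\qedhere
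\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inverse}}

\begin{proof}
Let $a=c_\ell(\theta\beta^2\rho)^\ell\eps$. If $\norm{\Phi(x)}<a$, then Proposition~\ref{prop:main}(i) shows that $R_x$ is feasible in the definition of $\V$, so $\det R_x\le\V$. By Markov's inequality and (ii),
\[
\Pr[\norm{\Phi(X)}<a]\le\V\cdot\E[1/\det R_X]\le e^{\beta n}\V.
\]
As $\gamma\downarrow0$, these events increase to $\{\norm{g(X)}<a\}$. This proves (a).

For (b), let $R$ attain $\V$. Let $P$ project away the left singular vectors of $MR^{\ot\ell}$ whose singular values exceed $\eps$. Then $\norm{PMR^{\ot\ell}}\le\eps$, and so
\[
\norm{PM(x_1\ot\dots\ot x_\ell)}\le\eps\prod_{j}\norm{R^{-1}x_j}
\]
for all $x_1,\dots,x_\ell$. Both bounds follow from Lemma~\ref{lem:ell}.
\end{proof}

\subsection{Tight Example for Theorem~\ref{thm:inverse}}

The next example shows that part (a) fails if too few directions are discarded, even with constants that depend on $n$.

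\begin{proposition}\label{prop:rank}
Let $n$ be sufficiently large in terms of $\ell$, and let $k=\lfloor n/(100\ell)\rfloor$. There are a homogeneous map $g$ of degree $\ell$ with leading matrix $M$, an integer $r=\Omega_\ell(n^{\ell-1})$, and $c>0$, such that for all sufficiently small $\eps$,
\[
\Pr[\norm{g(z)}\le\eps]\ge c\,\eps^k\qquad\text{and}\qquad\V_r(M,\eps)\le\eps^{2k}.
\]
\end{proposition}
\begin{proof}
Let $q=\lfloor n/3\rfloor$ and $h=4\ell k$. Split the variables into $u,v\in\R^q$ and $y\in\R^{n-2q}$. For $j\in[k]$, let $a_j=\sum_{i=1}^{q-k}u_iv_{i+j}$. The coordinates of $g$ are the products $a_jy^\alpha$ with $|\alpha|=\ell-2$. Given $u$ and $y$ of norm at most $1$, the vector $g$ is the image of $v$ under a linear map of rank at most $k$ and bounded norm. This gives the first inequality.

Let $F\subset\R^n$ be any subspace of codimension $h$, and let $F_0=F\cap\{y=0\}$. Convolution with a nonzero sequence is injective, so every nonzero linear combination of the $a_j$ is a quadratic form of rank $2(q-k)>2h$. Such a form cannot vanish on $F_0$, which has codimension at most $h$ in the $(u,v)$-space.

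Choose a maximal set of $y$-coordinates that are linearly independent on $F$. There are at least $q-h$ of them, and they form coordinates on a complement $F_1$ of $F_0$ in $F$. Suppose that $\sum_\alpha f_\alpha y^\alpha=0$ on $F$, where the $y^\alpha$ are the monomials of degree $\ell-2$ in these coordinates and each $f_\alpha$ is a combination of the $a_j$. The terms of degree $\ell-2$ in $F_1$ show that every $f_\alpha$ vanishes on $F_0$, so every $f_\alpha$ is zero. Hence the restriction of $M$ to $\Sym^\ell(F)$ has rank at least
\[
r+1:=k\binom{q-h+\ell-3}{\ell-2}.
\]
By compactness of the Grassmannian, its $(r+1)$-th singular value is at least some $\sigma>0$ that does not depend on $F$.

Now let $R$ be a contraction with $\det R>\eps^{2k}$. Fewer than $h$ of its eigenvalues are below $\eps^{1/(2\ell)}$. Taking $F$ to be the span of its top $n-h$ eigenvectors gives $\sigma_{r+1}(MR^{\ot\ell})\ge\sigma\sqrt\eps$. This exceeds $\eps$ when $\eps$ is small, so $R$ is not feasible.
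\end{proof}

\section{Cover Spaces and Clique Spaces}

It remains to find the largest value of $\V$ among matrices with many large singular values. The next lemma shows that the eigenvalues of a feasible contraction define a fractional vertex cover of a dense hypergraph.

\begin{lemma}\label{lem:count}
Let $\eps\in(0,1)$, and let $M$ have symmetric rows and satisfy $\sigma_{\lceil\delta D\rceil}(M)\ge\eta>0$. Let $R$ be a contraction with eigenvalues $\eps^{w_1},\dots,\eps^{w_n}$ such that at most $\theta D$ singular values of $MR^{\ot\ell}$ exceed $\eta\eps$. For independent uniform $i_1,\dots,i_\ell\in[n]$,
\[
p:=\Pr[w_{i_1}+\dots+w_{i_\ell}\ge1]\ge\delta-\theta-\frac{\ell^2}{2n}.
\]
\end{lemma}
\begin{proof}
Let $H$ be the span of the basis tensors of weight less than $1$. A multiset has at most $\ell!$ orderings, and $n^\ell/\ell!=D\prod_{j<\ell}(1+j/n)^{-1}\ge(1-\ell^2/(2n))D$. Therefore
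\[
\dim H\ge(1-p)\,n^\ell/\ell!\ge\big(1-p-\ell^2/(2n)\big)D.
\]
Intersect $H$ with the span of the top $\lceil\delta D\rceil$ right singular vectors of $M$. Both spaces lie in $\Sym^\ell(\R^n)$, so the intersection has dimension at least $(\delta-p-\ell^2/(2n))D$. If $v\ne0$ and $R^{\ot\ell}v$ lies in the intersection, then $v\in H$ and
\[
\norm{MR^{\ot\ell}v}\ge\eta\norm{R^{\ot\ell}v}>\eta\eps\norm v.
\]
Hence the intersection has dimension at most $\theta D$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
Write $\kappa=\kappa_\ell(\delta)$. In part (a) we may assume that $\kappa\ge\theta$. Let $\eps'=\eps/e$, let $R$ attain $\V_{\theta D/2}(M,\eta\eps')$, and write its eigenvalues as $(\eps')^{w_i}$. Lemma~\ref{lem:count} gives $p\ge\delta-3\theta/4$.

The mean of the $w_i$ is at least $\kappa_\ell(p)$. This follows from Theorem~\ref{thm:csw} if the mean is at most $1/\ell$, and is trivial otherwise. Since $\kappa_\ell$ is increasing and $1$-Lipschitz, $\det R\le(\eps')^{(\kappa-3\theta/4)n}$.

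Apply Theorem~\ref{thm:inverse}(a) with $\theta/2$, $\theta/4$ and $\eta\eps'$ in place of $\theta$, $\beta$ and $\eps$. The radius is $c'_\ell\theta^{3\ell}\eps\eta\rho^\ell$ with $c'_\ell=c_\ell/(32^\ell e)$. The probability is at most
\[
e^{\theta n/4}(\eps')^{(\kappa-3\theta/4)n}\le(\eps')^{(\kappa-\theta)n}\le\eps^{(\kappa-\theta)n}.
\]

For (b), let $F$ be the span of the first $k$ coordinate vectors, and put $w_i=0$ for $i>k$. We choose $k$, $W$ and the other weights as follows.
\begin{itemize}
\item If $\kappa=1-(1-\delta)^{1/\ell}$, let $k=\lceil\kappa(n+\ell-1)\rceil\le\kappa n+2\le n$. Let $W$ be the cover space of $F$, and put $w_i=1$ for $i\le k$. Then
\[
1-\dim W/D=\prod_{j=0}^{\ell-1}\Big(1-\frac k{n+j}\Big)\le(1-\kappa)^\ell=1-\delta.
\]
\item Otherwise, let $k=\lceil\delta^{1/\ell}n\rceil$. Let $W$ be the clique space of $F$, and put $w_i=1/\ell$ for $i\le k$. Then
\[
\dim W/D=\prod_{j=0}^{\ell-1}\frac{k+j}{n+j}\ge(k/n)^\ell\ge\delta.
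\]
\end{itemize}
In both cases $\sum_iw_i\le\kappa n+2$, and $W$ is spanned by basis tensors of weight at least $1$. The diagonal contraction $R$ with entries $\eps^{w_i}$ therefore satisfies $\norm{\Pi_WR^{\ot\ell}}\le\eps$. Lemma~\ref{lem:ell} completes the proof.
\end{proof}

\subsection{Nearly Extremal Subspaces}

\begin{theorem}\label{thm:stable}
Fix $\ell\ge2$ and $\delta\in(0,1)$. For each $n$, let $W\subseteq\Sym^\ell(\R^n)$ be a subspace, $X$ a $\rho$-smooth vector, $t$ a tensor, and $\eps>0$. Suppose that as $n\to\infty$ we have $\eps\to0$, $\dim W=(\delta+o(1))D$, and
\[
\Pr\big[\norm{\Pi_WX^{\ot\ell}-t}<\eps\rho^\ell\big]\ge\eps^{(\kappa_\ell(\delta)+o(1))n}.
\]
Then there are cover or clique spaces $W'$ with $\norm{\Pi_W-\Pi_{W'}}_F^2=o(D)$. They can be taken to be cover spaces if $\delta<\delta_\ell^*$, and clique spaces if $\delta>\delta^*_\ell$.
\end{theorem}

The compactness step in the proof is the one used for hypergraphs in \cite{CSW}.

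\begin{proof}
Write $\kappa=\kappa_\ell(\delta)$. Let $\theta=\max\{2\ell/n,1/\log(1/\eps)\}$ and $\eps'=\eps/(c_\ell\theta^\ell)$, so that $\theta\to0$ and $\eps'=\eps^{1-o(1)}$. Theorem~\ref{thm:inverse}(a) with $\beta=1$ gives a contraction $R$, with eigenvalues $(\eps')^{w_i}$, such that $\sum_iw_i\le(\kappa+o(1))n$ and at most $\theta D$ singular values of $\Pi_WR^{\ot\ell}$ exceed $\eps'$.

It suffices to prove the conclusion along any subsequence on which the empirical distribution of $\min(w_i,1)$ converges weakly. The limit $\mu$ has mean at most $\kappa$. Truncating at $1$ does not affect whether a sum reaches $1$, and this event is closed. By Lemma~\ref{lem:count}, a sum of $\ell$ independent samples from $\mu$ is therefore at least $1$ with probability at least $\delta=\phi(\kappa)$. By Theorem~\ref{thm:csw}, this probability equals $\delta$, and $\mu$ is supported on $\{0,h\}$ for some $h\in\{1,1/\ell\}$. Comparing the two branches of $\phi$ shows that $h=1$ if $\delta<\delta^*_\ell$, and $h=1/\ell$ if $\delta>\delta^*_\ell$.

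Let $F$ be the span of the eigenvectors of $R$ with $w_i\ge h/2$. Let $W'$ be its cover space if $h=1$, and its clique space otherwise. Then $\dim W'=(\delta+o(1))D$.

All but $o(n)$ of the truncated weights are within $1/(4\ell^2)$ of $\{0,h\}$. Let $H$ be the span of the basis tensors that use only these indices and are orthogonal to $W'$. It has codimension $o(D)$ in the orthogonal complement of $W'$ within $\Sym^\ell(\R^n)$. If $h=1$, every index of such a tensor has weight near $0$. If $h=1/\ell$, at least one index does. In either case the tensor has weight at most $1-1/(2\ell)$.

Write $\Pi_W\Pi_H=(\Pi_WR^{\ot\ell})\big((R^{\ot\ell})^{-1}\Pi_H\big)$. The second factor has norm at most $(\eps')^{-1+1/(2\ell)}$. So all but $\theta D$ singular values of $\Pi_W\Pi_H$ are at most $(\eps')^{1/(2\ell)}$, and the rest are at most $1$. Hence $\norm{\Pi_W(I-\Pi_{W'})}_F^2=o(D)$, and
\[
\norm{\Pi_W-\Pi_{W'}}_F^2=\dim W'-\dim W+2\norm{\Pi_W(I-\Pi_{W'})}_F^2=o(D).\qedhere
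\]
\end{proof}

\end{document}
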